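# Tractability of Glued Planar Ising Models: A Short Proof by Freezing Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Likhosherstov, Maximov and Chertkov proved that exact inference and sampling are tractable for zero-field Ising models built by gluing planar and bounded-size pieces into a tree along sets of at most three vertices. A piece with $n$ vertices costs $O(n^{3/2})$. We give a short proof with the same bound, including the planar case, which their argument takes as a black box. We allow edge weights to vanish, so that conditioning only sets a weight to zero. The Kac–Ward matrix tolerates such zeros, because the minors needed for elimination are squared partition functions of submodels and stay positive. The proof needs no dual graphs, perfect matchings or contractions, and no case analysis over the gluing sets.

## 1 Introduction

A *zero-field Ising model* on a simple graph $G$ with real interactions $J=(J_e)$ gives each spin configuration $x\in\{\pm1\}^{V(G)}$ the probability $W(x)/Z$, where

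$$
W(x)=\prod_{e=uv\in E(G)}\exp(J_e x_ux_v),\qquad Z=\sum_x W(x). \tag{1}
$$

*Inference* means computing the partition function $Z$. *Sampling* means drawing $x$ from exactly this distribution.

**Related work.** Inference is NP-hard in general [1]. On planar graphs it reduces to a determinant, either directly [2] or through perfect matchings [3, 4]. Nested dissection [5] evaluates such determinants in $O(N^{3/2})$ operations, where $N=|V(G)|$; see [6, 7] for its use with the Kac–Ward matrix. Wilson [8] sampled planar perfect matchings within the same bound, and Thomas and Middleton [9, 10] developed this approach for Ising models on the square lattice. A recent sampler based on the Kac–Ward formula fixes one spin at a time and takes $O(N^{5/2})$ operations [11].

Likhosherstov, Maximov and Chertkov worked out the $O(N^{3/2})$ bounds for all planar zero-field models in [12]. In [13] they proved the gluing theorem studied here, and the extended version [14] uses the same argument. Similar decompositions had been used to count perfect matchings [15, 16].

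**Contribution.** The proof in [13, 14], the only one we know of, has three layers:

1. A planar algorithm passes through an expanded dual graph, a Pfaffian orientation, nested dissection and Wilson's sampler.
2. A conditioning lemma handles one, two and three fixed spins by successive contractions.
3. A dynamic program treats each size of gluing set separately.

We replace the first two layers by one planar lemma in which weights may vanish. Its proof uses a single matrix operation for both inference and sampling. It relies only on the Kac–Ward formula, the planar separator theorem and planar straight-line drawing. The third layer becomes the removal of one leaf. If the planar algorithm is granted, as it is in [13], then Section 2 alone is a complete proof.

**Relation to other algorithms.** Several ingredients are borrowed. Replacing a piece by a weighted triangle is the central idea of [13], and is a form of the star–triangle transformation [17]. Degree reduction by rigid edges is classical [4]. The merging of boundary matrices for a region and its complement follows Thomas and Middleton [10], who use Kasteleyn matrices of the square lattice. Deciding half of the edges, updating, and then deciding the other half is familiar from spanning-tree samplers [18]. Separators that balance boundary size appear in [19]. Our simplification comes from running these steps on the Kac–Ward matrix with nonnegative edge factors, where conditioning changes only two rows and never makes a pivot block singular.

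**Structure.** Section 2 states the theorem and derives it from the planar lemma, which Section 3 proves. Section 4 records the consequence for $K_5$-minor-free graphs, and Section 5 concludes. The appendix proves a separator estimate.

## 2 Algorithm

As in [13], running times count exact operations on real numbers. Arithmetic, comparison, $\exp$, $\log$, square root, and a coin toss with a computed bias each cost one step. All bounds are worst-case.

### 2.1 Decomposition tree and the main result

A *decomposition* of $G$ is a rooted tree $T$ together with nonempty subgraphs $G_t$, $t\in V(T)$, whose union is $G$. We call these subgraphs *pieces*. The *navel* of a node $t$ with parent $p$ is $V(G_t)\cap V(G_p)$, and the root has an empty navel. The *attachment sets* of $t$ are its own navel and those of its children. Following [13], the decomposition is *$c$-nice* if:

1. The navel of each $t$ consists exactly of the vertices that occur both in a piece of the subtree rooted at $t$ and in a piece outside that subtree.
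2. Each navel has at most three vertices.
3. Each piece with more than $c$ vertices is planar, and remains planar when all its attachment sets are completed to cliques.

**Theorem 1** ([13, Theorem 1]). *Fix $c$. Given a zero-field Ising model on $G$ and a $c$-nice decomposition of $G$, one can compute $Z$ and draw an exact sample in time*

$$
O\Big(\sum_{t\in V(T)}|V(G_t)|^{3/2}\Big).
$$

### 2.2 Conditioning by freezing edges

A *factor model* assigns to each edge $e$ a function $\psi_e:\{\pm1\}\to[0,\infty)$ and sets

$$
W(x)=\prod_{e=uv}\psi_e(x_ux_v),\qquad Z=\sum_xW(x).
$$

Model (1) is the case $\psi_e(\sigma)=\exp(J_e\sigma)$. Every factor model satisfies $W(-x)=W(x)$.

To *freeze* $e=uv$ to $\sigma$ is to set $\psi_e(-\sigma)=0$. This multiplies $W$ by the indicator of the event $x_ux_v=\sigma$. The result is a factor model on the same graph.

**Lemma 1.** *For a factor model with $Z>0$ on a planar graph with $n$ vertices, inference and sampling take $O(n^{3/2})$ time.*

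The proof is in Section 3.

### 2.3 Inference algorithm

Complete every attachment set of every piece to a clique. For each edge of $G$, keep its factor in one piece that contains it. Give all other copies, and all new edges, the factor $1$. This takes linear time and gives $W=\prod_tW_t$, where $W_t$ is a product of positive factors on $G_t$.

Every piece is still planar or has at most $c$ vertices. By Lemma 1 or by enumeration, any factor model on $G_t$ with positive partition function can therefore be *solved*, meaning both inference and sampling, in time $O(|V(G_t)|^{3/2})$.

We argue by induction on $|V(T)|$, allowing arbitrary positive factors on the pieces. If there is only one piece, solve it. Otherwise take a non-root leaf $t$ with navel $K$. Write $y$ for the spins on $V(G_t)\setminus K$ and $x$ for all other spins. By condition 1, $y$ occurs only in $W_t$. For $s\in\{\pm1\}^K$ put

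$$
f(s)=\sum_yW_t(s,y),\qquad\text{so that}\qquad f(s)=f(-s)>0.
$$

Let $G_t^s$ be the model $W_t$ with each edge $uv$ inside $K$ frozen to $s_us_v$. Since $K$ is a clique, the surviving configurations are those with $x_K=\pm s$. The partition function of $G_t^s$ is thus $|\{s,-s\}|\,f(s)$, and solving at most eight models determines $f$.

Expand $\log f$ as a multilinear polynomial in $s$. It is even, so only monomials of even degree occur. Since $|K|\le3$,

$$
\log f(s)=\alpha+\sum_{\{u,v\}\subseteq K}\beta_{uv}s_us_v.
$$

Here $\alpha$ and $\beta_{uv}$ are the averages over $s$ of $\log f(s)$ and $s_us_v\log f(s)$.

Delete $t$. For each edge $uv$ inside $K$, multiply its factor in the parent piece by $\exp(\beta_{uv}\sigma)$. The remaining decomposition is $c$-nice, its factors are positive, and its weight $W'$ satisfies

$$
\sum_yW(x,y)=e^{\alpha}\,W'(x). \tag{2}
$$

Hence $Z=e^\alpha Z'$, and $Z'$ is found by induction.

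### 2.4 Sampling algorithm

By (2), the marginal law of $x$ is $W'/Z'$, so we can draw $x$ by induction. Put $s=x_K$. The conditional law of $y$ is $W_t(s,y)/f(s)$. To draw from it, sample $G_t^s$ and, if necessary, negate that whole sample so that it equals $s$ on $K$.

Each piece is solved at most nine times in total. This proves Theorem 1 from Lemma 1. ∎

*Remark.* The only models with vanishing factors used above are the $G_t^s$. Substituting $x_v=s_vz$ for $v\in K$, with one new spin $z$, turns such a weight into a constant times a weight of the form (1) on $G_t/K$. This graph is planar when $G_t$ is, because $K$ is a clique. The substitution performs the contractions of [13] in one step, so a reader who grants the planar algorithm of [12] may skip Section 3.

## 3 Planar models: proof of Lemma 1

### 3.1 The Kac–Ward matrix

A planar embedding, and a crossing-free straight-line drawing, of a simple planar graph can be found in linear time [20, 21].

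First embed the graph. Replace each vertex of degree $d>3$ by a path of $d$ vertices that receive its edges in cyclic order. Give each path edge the factor $\mathbf 1[\sigma=1]$. This preserves planarity and gives a weight-preserving bijection between configurations of positive weight. The new graph has $O(n)$ vertices.

We may therefore assume that the graph $(V,E)$ has maximum degree at most three and is drawn with straight edges. Let $n=|V|$, and assume $E\ne\varnothing$, the other case being trivial.

Define a matrix $\Lambda$ indexed by directed edges. For $w\ne u$, its entry at $((u,v),(v,w))$ is $e^{i\theta/2}$, where $\theta\in(-\pi,\pi)$ is the turning angle from $(u,v)$ to $(v,w)$. All other entries are zero. Call an edge set *even* if it has even degree at every vertex.

**Kac–Ward formula** ([2]; see [22] for a short proof). *Take any finite crossing-free straight-line drawing, with edge weights $y_e$. Let $Y$ be diagonal, with entry $y_e$ at both orientations of $e$. Then*

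$$
\det(I-Y\Lambda)=\Big(\sum_{D\subseteq E\text{ even}}\ \prod_{e\in D}y_e\Big)^2.
$$

Write $\psi_e(\sigma)=a_e+b_e\sigma$ and set

$$
M=\operatorname{diag}(a)-\operatorname{diag}(b)\,\Lambda,
$$

again using each coefficient for both orientations. The factor $\psi_e$ affects only the two rows of $e$. Expanding $W$ and summing over the spins gives

$$
2^{-n}Z=\sum_{D\text{ even}}\ \prod_{e\in D}b_e\prod_{e\notin D}a_e .
$$

The Kac–Ward formula with $y_e=b_e/a_e$ now yields

$$
\det M=(2^{-n}Z)^2. \tag{3}
$$

Both sides are polynomials in $a$ and $b$, so (3) also holds when some $a_e$ vanishes.

For edge sets $F$ and $F'$, let $M_{F,F'}$ be the submatrix with rows from $F$ and columns from $F'$, always taking both orientations. Write $M_F=M_{F,F}$. This is the matrix of the model restricted to $(V,F)$, so (3) gives

$$
\det M_F=\Big(2^{-n}\sum_x\prod_{e=uv\in F}\psi_e(x_ux_v)\Big)^2>0
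\quad\text{whenever } Z>0. \tag{4}
$$

Indeed, all terms are nonnegative, and any $x$ with $W(x)>0$ contributes a positive one. Thus *any set of edges can be eliminated from $M$*, however many edges are frozen.

### 3.2 Inference algorithm

Two distinct edges *touch* if they share a vertex. The *boundary* $\partial F$ consists of the edges of $F$ that touch an edge outside $F$. The *interior* is $F^\circ=F\setminus\partial F$. An edge touches at most four others, so

$$
|\partial(E\setminus F)|\le4|\partial F|. \tag{5}
$$

The *summary* $[F]$ is the pair

$$
d_F=\det M_{F^\circ},\qquad
S_F=M_{\partial F}-M_{\partial F,F^\circ}\,M_{F^\circ}^{-1}\,M_{F^\circ,\partial F},
$$

where an empty determinant equals $1$. It exists by (4) and depends only on the factors of edges in $F$.

Summaries of disjoint sets $F_1,F_2$ can be *merged* into the summary of $F=F_1\cup F_2$. An interior edge of either set touches no edge of the other. Eliminating $F_1^\circ\cup F_2^\circ$ from $M_F$ therefore leaves the Schur complement

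$$
\begin{pmatrix}
S_{F_1}&M_{\partial F_1,\partial F_2}\\
M_{\partial F_2,\partial F_1}&S_{F_2}
\end{pmatrix}.
$$

Let $P$ be its principal block on the edges outside $\partial F$. Then $d_{F_1}d_{F_2}\det P=d_F>0$, and eliminating $P$ leaves $S_F$. A merge is thus one dense Gaussian elimination, of cost $O((1+|\partial F_1|+|\partial F_2|)^3)$.

We need an order of merges in which boundaries stay small. The following consequence of the separator theorem is proved in the appendix.

**Lemma 2.** *Let $E\neq\varnothing$ be the edge set of a planar graph of maximum degree at most three. In time $O(|E|^{3/2})$ one can split $E$ recursively into two nonempty parts, down to single edges, so that the sets $F$ of the resulting binary tree satisfy*

$$
\sum_F|\partial F|^3=O(|E|^{3/2}).
$$

Number the edges in the leaf order of this tree. Every set of the tree is then an interval, so membership tests take constant time. Compute and store all its summaries by merging upward from the leaves. By Lemma 2 this costs $O(n^{3/2})$. Since $\partial E=\varnothing$, equation (3) gives $Z=2^n\sqrt{d_E}$.

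### 3.3 Sampling algorithm

We freeze the edges one at a time, in leaf order. At edge $e$, let $Z^+$ and $Z^-$ be the partition functions of the current model with $e$ frozen to $+1$ and to $-1$. Freeze $e$ to $\sigma$ with probability

$$
Z^\sigma/(Z^++Z^-). \tag{6}
$$

The partition function stays positive, so (4) remains valid throughout.

By the chain rule, the chosen signs have the joint law of the products $(x_ux_v)_{uv\in E}$. These products determine $W(x)$, and they determine $x$ up to one sign per connected component. Choosing those signs uniformly and independently gives an exact sample.

It remains to compute (6) quickly. Put $R=E\setminus\{e\}$. The edge $e$ touches no edge of $R^\circ$. Whatever factor $e$ carries, we therefore have

$$
\det M=d_R\det\begin{pmatrix}S_R&M_{\partial R,\{e\}}\\ M_{\{e\},\partial R}&M_{\{e\}}\end{pmatrix}.
$$

The last matrix has order at most ten. By (3), the summary $[R]$ gives $Z^+$ and $Z^-$ in constant time.

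The following procedure supplies these summaries. It receives $[E\setminus F]$, freezes all edges of $F$, and refreshes the stored summary $[F]$. We start it at $F=E$ with the trivial summary $[\varnothing]$.

> **Sweep**$(F,[E\setminus F])$
>
> If $F=\{e\}$, freeze $e$ according to (6) and recompute $[F]$.
>
> Otherwise let $F_1,F_2$ be the children of $F$, and:
>
> 1. Call Sweep$(F_1,\ \mathrm{merge}([E\setminus F],[F_2]))$.
> 2. Call Sweep$(F_2,\ \mathrm{merge}([E\setminus F],[F_1]))$.
> 3. Set $[F]=\mathrm{merge}([F_1],[F_2])$.

Every summary is current when it is used. Factors outside $F$ do not change during the call. Step 1 uses $[F_2]$ before the sweep reaches $F_2$. Steps 2 and 3 use children's summaries that the preceding calls have refreshed.

Each internal node performs three merges. By (5) these cost $O((1+|\partial F|+|\partial F_1|+|\partial F_2|)^3)$, and Lemma 2 bounds the total by $O(n^{3/2})$. This proves Lemma 1. ∎

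## 4 Application: $K_5$-minor-free models

A $K_5$-minor-free graph on $N$ vertices has an $8$-nice decomposition with $\sum_t|V(G_t)|=O(N)$, computable in time $O(N)$ ([13, Theorem 3], based on [23]). This structural fact plays no part in the proof above. Since

$$
\sum_t|V(G_t)|^{3/2}\le\Big(\sum_t|V(G_t)|\Big)^{3/2},
$$

Theorem 1 recovers the $O(N^{3/2})$ bound of [13] for zero-field inference and sampling on these graphs.

## 5 Conclusion

Theorem 1 rests on two observations. An even positive function of at most three spins is, up to a constant, a product of edge factors, so a leaf can be absorbed into its parent. Every principal Kac–Ward minor indexed by a set of edges remains positive under freezing, so one elimination routine performs planar inference, conditioning and sampling.

## Appendix: Proof for Lemma 2

**Planar separator theorem** [24]. *Given a planar graph with $m$ vertices and nonnegative vertex costs, one can partition its vertices into $A,B,C$ in time $O(m)$ so that no edge joins $A$ to $B$, each of $A$ and $B$ has at most $2/3$ of the total cost, and $|C|\le\sqrt{8m}$.*

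We apply this theorem to the line graph of $F\subseteq E$, whose vertices are the edges of $F$, adjacent when they touch. The line graph is planar: around each original vertex, the midpoints of its at most three edges can be joined pairwise without crossings.

For a large constant $\lambda$, fixed below, put

$$
\Phi(F)=\lambda|F|+|\partial F|^2 .
$$

Split sets with fewer than $\lambda$ edges arbitrarily. The tree has fewer than $2|E|$ nodes, so these sets contribute $O(|E|)$ to both the sum and the running time.

Now let $m=|F|\ge\lambda$, $b=|\partial F|$ and $\Phi=\Phi(F)$. Give each interior edge of $F$ the cost $\lambda$ and each boundary edge the cost $\lambda+b$. The total cost is $\Phi$. Take a separator partition $A,B,C$ and set $F_1=A\cup C$ and $F_2=B$. Their costs $w_1,w_2$ satisfy

$$
w_1+w_2=\Phi,\qquad w_i\le\tfrac23\Phi+(\lambda+b)|C|.
$$

An edge of $F_1$ that touches $F_2$ lies in $C$, and an edge of $F_2$ that touches $F_1$ touches $C$. Hence $|\partial F_i|\le|F_i\cap\partial F|+4|C|$. Squaring and using $|F_i\cap\partial F|\le b$ gives

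$$
\Phi(F_i)\le w_i+8b|C|+16|C|^2 .
$$

Since $m\ge\lambda$ and $\Phi=\lambda m+b^2$, each of $\lambda\sqrt m$, $b\sqrt m$ and $m$ is at most $\Phi/\sqrt\lambda$. Both error terms, $(\lambda+b)|C|$ and $8b|C|+16|C|^2$, are therefore $O(\Phi/\sqrt\lambda)$ with absolute constants. Fix $\lambda$ so that each is at most $\Phi/40$. Then

$$
\Phi(F_1)+\Phi(F_2)\le1.05\,\Phi,\qquad \Phi(F_i)\le0.72\,\Phi .
$$

In particular neither part equals $F$, so both are nonempty. Moreover,

$$
\Phi(F_1)^{3/2}+\Phi(F_2)^{3/2}\le1.05\sqrt{0.72}\;\Phi^{3/2}\le0.9\,\Phi^{3/2}.
$$

Since $\Phi(E)=\lambda|E|$, the sum of $\Phi(F)^{3/2}$ over the sets at depth $j$ with at least $\lambda$ edges is at most $0.9^j(\lambda|E|)^{3/2}$. Both $|\partial F|^3$ and the $O(|F|)$ time needed to split $F$ are $O(\Phi(F)^{3/2})$. Summing over $j$ proves the lemma. ∎
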